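# A Latency Threshold for Joint Message and State Streaming Under Arbitrarily Varying Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message stream and the i.i.d. state of a finite channel are to be conveyed in the presence of an oblivious jammer. The encoder learns each state after $d$ channel uses, and whatever reaches the encoder must be output by the decoder within $w$ further uses. Chen and Boche gave an achievable rate in which the worst jamming for communication and the worst jamming for sensing are chosen separately. We study how far this rate can be improved. We assume no feedback, a distortion constraint at every time instant, a nonsymmetrizable state-averaged channel, and a horizon $n$ with $\log n\ll w$ and $d+w\ll n$. If $w<d$, their expression, with its restriction on the auxiliary channel removed, is the capacity–distortion function. If $w-d\gg\log n$, it is strictly exceeded whenever it is nonnegative and the two worst cases differ at an optimizer. If $w/d\to\infty$, the capacity is given by a single minimization. The gain never exceeds $\frac12\log|\mathcal X|$. An explicit channel attains all of it with one extra symbol of latency: its capacity is $0$ at $w=d-1$ and $\frac12\log|\mathcal X|$ at $w=d$.

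## I. Introduction

In integrated sensing and communication, one link carries both data and information about the environment. A sensing transmitter typically learns the environment with some delay, and its reports are useful only if they arrive on time. This paper shows that, under jamming, the capacity can depend discontinuously on the ratio of these two time scales.

Joint message and state transmission was introduced for encoders that know the state in advance [2], [3]. Choudhuri, Kim and Mitra [4] found the capacity–distortion function for strictly causal observation. They also noted that an observation delay sublinear in the block length has no effect [4, Remark 2].

Jamming is commonly modeled by the arbitrarily varying channel (AVC) [5]–[7]. Chen and Boche [1] combined the two models. For strictly causal observation and the average error criterion, their lower bound [1, Theorem 2] is the maximum of

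$$\min_{Q}I_Q(X;Y)-\max_{Q'}I_{Q'}(U;S|X,Y),\tag{1}$$

where $Q,Q'$ are jamming distributions and $U$ describes the state. Two distributions appear because the state occurs in one block and is described in another. For lossless reconstruction they state that the bound is tight when the observation delay is one block [1, Corollary 1]. No converse is given for general distortion. Even for source coding alone, the bounds for Wyner–Ziv coding with adversarial side information in [8] are shown to meet only under matching conditions; see also [9].

We ask whether the two separate worst cases in (1) are necessary. The answer depends on the decoding latency $w$, which [1] does not constrain. We use a streaming model in which the message arrives causally and the distortion is constrained at each time instant. For nonsymmetrizable state-averaged channels, and in the asymptotic regime (2) below, we prove the following.

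- If $w<d$, no code improves on (1), at any distortion level (Theorem 1).
- Slightly above $w=kd$, an interleaved tree code replaces a fraction $k/(k+1)$ of (1) by an expression with a single minimization (Theorem 2). That expression gives the capacity when $w/d\to\infty$ (Corollary 2).
- The total gain is at most $\min\{H(S),\frac12\log|\mathcal X|\}$. One channel attains this gain between $w=d-1$ and $w=d$, while others need arbitrarily large multiples of $d$ to have any positive rate (Theorem 4).

The same construction shows that the tightness statement in [1] fails for transmission over many blocks with unrestricted latency. Corollary 1 gives a form in which it holds.

Several tools come from earlier work. Streaming converses that pass to an auxiliary channel, on which each decoding window looks admissible, are known for erasure and fading channels [10]–[12]. The new step here is an auxiliary channel driven by counterfeit states. The decoder cannot recognize them before the encoder has had time to describe the true ones. We also use the convex form of the Wyner–Ziv problem [13] and a minimax exchange, as in [8]. Our code combines random tree codes [14], joint decoding without explicit binning [15], rejection sampling [16], and Ahlswede's elimination technique [5].

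Section II gives the model and the results. Section III treats a family of switching channels, and Section IV concludes. The general results are proved in the appendices.

## II. Models and Results

All alphabets are finite and logarithms are binary. We write $Y_a^b=(Y_a,\dots,Y_b)$, $Y^b=Y_1^b$, $[a:b]=\{a,\dots,b\}$ and $[a]^+=\max\{a,0\}$. Variables with a nonpositive time index are constants.

### A. Channel Model

The channel $W(y|x,s,j)$ is memoryless and has no feedback. The states $S_t$ are i.i.d. with law $Q_S$. The jammer chooses $j^n$ knowing the code, but not the messages or the states. The distortion function is $\rho:\mathcal S\times\hat{\mathcal S}\to[0,\rho_{\max}]$.

The state-averaged channel is $V(y|x,j)=\sum_sQ_S(s)W(y|x,s,j)$. It is *symmetrizable* if, for some channel $T$, the expression $\sum_jV(y|x,j)T(j|x')$ is symmetric in $(x,x')$ for every $y$.

At rate $R>0$, the packet $M_t$ consists of $b_t=\lceil Rt\rceil-\lceil R(t-1)\rceil$ uniform bits. The packets are independent of each other and of the states.

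**Definition 1.** A streaming code with horizon $n$, observation delay $d\ge1$ and latency $w$ consists of

- encoders $X_t=f_t(M^t,S^{t-d})$ for $t\in[1:n]$;
- message decoders $\hat M_t=g_t(Y^{t+w})$ for $t\in[1:n-w]$;
- state estimators $\hat S_t=h_t(Y^{t+d+w})$ for $t\in[1:N]$, where $N=n-d-w$.

In a *randomized* code, all these maps may also depend on common randomness $\Omega$, which is independent of the sources and unknown to the jammer.

Thus $M_t$ and $S_{t-d}$ reach the encoder at time $t$ and are due at time $t+w$. Throughout, $d=d(n)$ and $w=w(n)$ satisfy

$$w/\log n\to\infty,\qquad (d+w)/n\to0.\tag{2}$$

Relations such as $w<d$ are meant for all large $n$.

**Definition 2.** A pair $(R,D)$ is achievable if there are deterministic streaming codes and $\epsilon_n\to0$ such that, for every $j^n$ and every $t$ in the respective range,

$$\Pr\{\hat M_t\ne M_t\}\le\epsilon_n,\qquad \mathbb E\,\rho(S_t,\hat S_t)\le D+\epsilon_n.\tag{3}$$

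The capacity–distortion function $C_{d,w}(D)$ is the supremum of the achievable $R$, or zero if there is none.

**Remark 1.** The distortion criterion in (3) is stricter than the time average used in [1]. The message criterion is weaker than block error, but the codes we construct have vanishing error probability for the whole message stream.

Let $\mathcal U$ be the set of maps $u:\mathcal Y\to\hat{\mathcal S}$. Let $\mathcal A(D)$ be the set of laws $P=P_{XSU}$ with $P_{XS}=P_XQ_S$ and

$$\sum_{x,s,u,y}P(x,s,u)W(y|x,s,j)\,\rho(s,u(y))\le D\quad\text{for all }j\in\mathcal J.$$

For a distribution $Q$ on $\mathcal J$, put $W_Q=\sum_jQ(j)W(\cdot|\cdot,\cdot,j)$. Under the joint law $P\,W_Q$, define

$$\mathsf I(P,Q)=I_Q(X;Y),\qquad \mathsf F(P,Q)=I_Q(U;S|X,Y)=I(U;S|X)-I_Q(U;Y|X).$$

The two rates to be compared are

$$\gamma_{\rm sep}(P)=\min_Q\mathsf I(P,Q)-\max_{Q'}\mathsf F(P,Q'),\qquad \gamma_{\rm joint}(P)=\min_Q\,[\mathsf I(P,Q)-\mathsf F(P,Q)].$$

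Their maxima over $\mathcal A(D)$ are denoted by $\Gamma_{\rm sep}(D)$ and $\Gamma_{\rm joint}(D)$. A maximum over the empty set is $-\infty$.

Replacing a general auxiliary variable $U$ and estimator $h(X,U,Y)$ by the map $h(X,U,\cdot)$ preserves the distortion and does not increase $\mathsf F$. Hence $\Gamma_{\rm sep}(D)$ is the expression in [1, Theorem 2] with its nonsymmetrizable-$\mathcal U|\mathcal X$ restriction removed.

### B. Main Results: Latency Below the Observation Delay

**Theorem 1.** *If $w<d$, then for every channel and every $D$,*

$$C_{d,w}(D)=\begin{cases}[\Gamma_{\rm sep}(D)]^+&\text{if }V\text{ is nonsymmetrizable},\\[2pt] 0&\text{otherwise.}\end{cases}$$

*The upper bound $[\Gamma_{\rm sep}(D)]^+$ also holds for randomized codes.*

The proof is in Appendix B. A jammer cannot use $Q$ and $Q'$ at the same time, so the converse does not rest on one attack. We introduce a virtual receiver that sees every input twice: through $Q'$ with the true state, and through $Q$ with an independent counterfeit state. When $w<d$, the two observations can be spliced into a legitimate output sequence for each individual deadline.

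For lossless reconstruction, the converse extends to the time-averaged criterion.

**Corollary 1.** *Let $\rho$ be the Hamming distortion, let $V$ be nonsymmetrizable, and let $w<d$. Then*

$$C_{d,w}(0)=\max_{P_X}\min_{Q,Q'}\,[I_Q(X;Y)-H_{Q'}(S|X,Y)]^+.\tag{4}$$

*If $\limsup w/d<1$, the capacity is still (4) when the distortion requirement is weakened to $\max_{j^n}\frac1N\sum_{t\le N}\Pr\{\hat S_t\ne S_t\}\to0$.*

This is the expression in [1, Corollary 1]. The nonsymmetrizable-$\mathcal S|\mathcal X$ assumption made there is not needed.

### C. Main Results: Latency Above the Observation Delay

**Theorem 2.** *Let $V$ be nonsymmetrizable and let $k\ge0$ be a fixed integer. If $(w-kd)/\log n\to\infty$, then*

$$C_{d,w}(D)\ge\max_{P\in\mathcal A(D)}\frac{\gamma_{\rm sep}(P)+k\,\gamma_{\rm joint}(P)}{k+1}.$$

The proof is in Appendix C. The decoder examines $k+1$ blocks spaced about $d$ apart. In $k$ of them it tests the codeword and the state description against the same output, so a single jamming distribution governs both.

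**Theorem 3.** *For every channel, $C_{d,w}(D)\le[\Gamma_{\rm joint}(D)]^+$. If $\limsup w/d\le\kappa<\infty$, then also*

$$C_{d,w}(D)\le\Big[\max_{P\in\mathcal A(D)}\Big((1+\kappa)\min_Q\mathsf I(P,Q)-\max_{Q'}\mathsf F(P,Q')\Big)\Big]^+.\tag{5}$$

*Both bounds hold for randomized codes.*

**Corollary 2.** *Let $V$ be nonsymmetrizable.*

1. *Suppose that $\Gamma_{\rm sep}(D)\ge0$ is attained at a law $P$ for which no $Q$ both minimizes $\mathsf I(P,\cdot)$ and maximizes $\mathsf F(P,\cdot)$. Then $g=\gamma_{\rm joint}(P)-\gamma_{\rm sep}(P)$ is positive. The capacity equals $\Gamma_{\rm sep}(D)$ if $w<d$, and is at least $\Gamma_{\rm sep}(D)+g/2$ if $(w-d)/\log n\to\infty$.*
2. *If $w/d\to\infty$, then $C_{d,w}(D)=[\Gamma_{\rm joint}(D)]^+$.*
3. *For all $d,w$ satisfying (2),*

$$0\le C_{d,w}(D)-[\Gamma_{\rm sep}(D)]^+\le\min\{H(S),\tfrac12\log|\mathcal X|\}.\tag{6}$$

Theorem 3 and Corollary 2 are proved in Appendix D.

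**Remark 2.** If $|\mathcal J|=1$, then $\gamma_{\rm sep}=\gamma_{\rm joint}$ and we recover the formula of [4, Theorem 2]. If $|\mathcal S|=1$ and $D$ is feasible, both expressions reduce to the AVC formula of [7]. The threshold therefore requires both a random state and a jammer.

## III. Switching Channels

Fix an integer $\nu\ge1$. The channel $W_\nu$ has input $X=(A,B)\in\{0,1\}\times\{0,1\}^\nu$, state $S$ uniform on $\{0,1\}^\nu$, and output

$$Y=\begin{cases}(0,A,B)&\text{if }j=0,\\ (1,A,S)&\text{if }j=1.\end{cases}$$

We use the Hamming distortion and $D=0$. Since $A$ is always received, $V$ is nonsymmetrizable. With $q=Q(1)$, every $P\in\mathcal A(0)$ satisfies

$$\mathsf I(P,Q)=H(A)+(1-q)H(B|A),\qquad \mathsf F(P,Q)=H_Q(S|X,Y)=(1-q)\nu.\tag{7}$$

Uniform inputs are optimal, and they give $\Gamma_{\rm sep}(0)=1-\nu$ and $\Gamma_{\rm joint}(0)=1$.

**Theorem 4.** *For the channel $W_\nu$:*

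1. *If $w<d$, then $C_{d,w}(0)=0$.*
2. *If $\limsup w/d\le\kappa$, then $C_{d,w}(0)\le[1+\kappa-\nu]^+$.*
3. *If $w\ge\nu d$, then $C_{d,w}(0)=1$, and this rate is achieved with zero error.*

*Proof.* The upper bounds follow from (7) and Theorems 1 and 3. For the code, write $B_t=(B_{t,1},\dots,B_{t,\nu})$ and $B_{t,0}=A_t$. Set

$$B_{t,\nu}=M_t,\qquad B_{t,i}=B_{t-d,i+1}\oplus S_{t-d,i+1}\quad(0\le i<\nu).$$

We claim that the receiver knows $B_{t,i}$, and for $i\ge1$ also $S_{t,i}$, by time $t+id$. This is clear for $i=0$. For $i\ge1$, induction shows that it knows $B_{t+d,i-1}=B_{t,i}\oplus S_{t,i}$ by time $t+id$. The output $Y_t$ reveals one of the two summands, and hence both. Thus $M_t$ and $S_t$ are known by time $t+\nu d$. ∎

For $\nu=1$, the capacity rises from $0$ to $1=H(S)=\frac12\log|\mathcal X|$ between $w=d-1$ and $w=d$. So (6) is sharp, and the condition $w<d$ in Theorem 1 cannot be relaxed by even one symbol.

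Larger values of $\nu$ show that no fixed multiple of $d$ is sufficient latency for all channels. They also show that the weight $k/(k+1)$ in Theorem 2 is the best possible. On $W_{k+1}$, any larger weight would give a positive rate, whereas the capacity is zero for $w=kd+o(d)$.

**Example 1.** Modify $W_1$ so that, when $j=0$, the output also displays $S$ with probability $\varepsilon\in(0,1)$. Under any jamming, the output displays the value $s$ with probability at least $\varepsilon$ if the state is $s$, and never otherwise. The channel is therefore nonsymmetrizable-$\mathcal S|\mathcal X$ in the sense of [1], and it meets the hypotheses of [1, Corollary 1]. The bound (4) equals $\varepsilon$.

The code $B_t=M_t$, $A_t=M_{t-d}\oplus S_{t-d}$ still has rate $1$. It is a block Markov code with block length $d$, and it delivers all messages and states except those of the final block. Thus an observation delay of one block does not by itself make (4) tight.

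**Remark 3.** Causal arrival of the message is essential in Theorem 1. If packets were available $d$ steps early, the code $B_t=M_{t+d}$, $A_t=M_t\oplus S_{t-d}$ would achieve rate $1$ on $W_1$ with zero latency.

## IV. Conclusion

In the streaming model studied here, and for nonsymmetrizable $V$, the separate worst cases in the Chen–Boche bound are unavoidable as long as the latency is below the observation delay. Beyond that point the capacity can jump. The largest possible gain is half the logarithm of the input alphabet size, and the capacity for $w/d\to\infty$ is again a single-letter expression.

Two questions remain open. For finite ratios $w/d\ge1$, Theorems 2 and 3 do not meet in general. For lossy reconstruction, our converses use the distortion constraint at each time instant, and we do not claim them for time-averaged distortion.

## Appendix A. Auxiliary Results

**Lemma A.1** ([7, Theorem 1]). *A nonsymmetrizable finite AVC has positive deterministic-code capacity under the average error criterion. In particular, $K$ uniform bits can be sent in $O(K)$ channel uses with an error probability that tends to zero as $K\to\infty$, uniformly over jamming sequences.*

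**Lemma A.2.** *On laws with $P_{XS}=P_XQ_S$, the functions $\mathsf I$ and $-\mathsf F$ are concave in $P$ and convex in $Q$. Let $\lambda\ge0$, and suppose that for every pair $(Q,Q')$ there are $P_n\in\mathcal A(D+o(1))$ with*

$$R\le\lambda\,\mathsf I(P_n,Q)-\mathsf F(P_n,Q')+o(1).$$

*Then*

$$R\le\max_{P\in\mathcal A(D)}\Big[\lambda\min_Q\mathsf I(P,Q)-\max_{Q'}\mathsf F(P,Q')\Big].$$

*If the hypothesis holds with $\lambda=1$ for all pairs with $Q=Q'$, then $R\le\Gamma_{\rm joint}(D)$.*

*Proof.* The properties of $\mathsf I$ are standard. In $\mathsf F=H_Q(S|X,Y)-H_Q(S|X,U,Y)$, the first term is linear in $P$ and the second is concave. In $\mathsf F=I(U;S|X)-I_Q(U;Y|X)$, the last term is convex in $Q$, because the channel from $(X,U)$ to $Y$ is affine in $Q$.

A limit point $P$ of $(P_n)$ lies in $\mathcal A(D)$ and satisfies $R\le\lambda\mathsf I(P,Q)-\mathsf F(P,Q')$. Hence $R$ is at most the minimum over the jamming distributions of the maximum over $\mathcal A(D)$. The sets involved are compact and convex, and the objective is continuous and concave–convex. The minimax theorem therefore exchanges the two operations. ∎

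**Lemma A.3.** *Let $(X,S,Z)$ be jointly distributed, with $S\sim Q_S$ independent of $X$. Let $Y$ and $Y^{(j)}$ be generated from $(X,S)$ through $W_Q$ and $W(\cdot|\cdot,\cdot,j)$, respectively, conditionally independently of $Z$. Suppose that a function $\psi$ satisfies*

$$\mathbb E\,\rho\big(S,\psi(Z,Y^{(j)})\big)\le D'\quad\text{for every }j.$$

*Then there is $P\in\mathcal A(D')$, whose $X$-marginal is the law of $X$, such that $I(S;Z|X,Y)\ge\mathsf F(P,Q)$.*

*Proof.* Put $U=\psi(Z,\cdot)\in\mathcal U$ and let $P$ be the law of $(X,S,U)$. The hypothesis says that $P\in\mathcal A(D')$. The law of $(X,S,U,Y)$ is $PW_Q$, and $U$ is a function of $Z$. The data processing inequality gives the claim. ∎

For the last lemma, fix $P$ and set

$$a_1=\min_QI_Q(U;Y|X),\qquad a_2=\min_QI_Q(X,U;Y),\qquad a_3=\min_QI_Q(X;Y).$$

Call a triple $(\mathbf x,\mathbf u,\mathbf y)$, or a pair $(\mathbf x,\mathbf y)$, of length-$\ell$ sequences *typical* if its joint type is within variational distance $\delta$ of the corresponding marginal of $PW_Q$ for some $Q$.

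**Lemma A.4.** *For every $\eta>0$ there is $\delta>0$ such that the following hold for large $\ell$.*

1. *For fixed $(\mathbf x,\mathbf y)$ and $\mathbf U\sim P_{U|X}^\ell(\cdot|\mathbf x)$, the triple is typical with probability at most $2^{-\ell(a_1-\eta)}$.*
2. *For fixed $\mathbf y$ and $(\mathbf X,\mathbf U)\sim P_{XU}^\ell$, the triple is typical with probability at most $2^{-\ell(a_2-\eta)}$.*
3. *For fixed $\mathbf y$ and $\mathbf X\sim P_X^\ell$, the pair is typical with probability at most $2^{-\ell(a_3-\eta)}$.*

*Proof.* By the method of types [17, Chapter 2], a given joint type $\pi$ occurs with probability at most $2^{-\ell I_\pi(U;Y|X)}$, $2^{-\ell I_\pi(X,U;Y)}$ and $2^{-\ell I_\pi(X;Y)}$, respectively. There are polynomially many types, and mutual information is uniformly continuous. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

Achievability is the case $k=0$ of Theorem 2. For the converses, note that (3) holds for every $j^n$. It therefore also holds for random jamming that is independent of $(\Omega,M^n,S^n)$.

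### A. Symmetrizable Channels

We use Ericson's argument [6]. Since $1+w\le d$, the inputs $X^{1+w}$ of a deterministic code depend only on $M^{1+w}$. They are therefore sent over $V$.

The jammer draws an independent message stream $M'$, computes the corresponding inputs $X'_t$, and sends $J_t\sim T(\cdot|X'_t)$ for $t\le1+w$. The conditional law of $Y^{1+w}$ is symmetric in the two streams. Since $b_1\ge1$,

$$2\Pr\{\hat M_1\ne M_1\}=\Pr\{\hat M_1\ne M_1\}+\Pr\{\hat M_1\ne M_1'\}\ge\Pr\{M_1\ne M_1'\}\ge\tfrac12.$$

Hence no positive rate is achievable.

### B. The Virtual Receiver

Fix $Q,Q'$ and a possibly randomized code satisfying (3). Run its encoder on $(\Omega,M^n,S^n)$. Given these variables, generate all of the following independently:

$$Y'_t\sim W_{Q'}(\cdot|X_t,S_t),\qquad \widetilde Y_t\sim\sum_sQ_S(s)W_Q(\cdot|X_t,s),\qquad t\in[1:n].$$

The second sequence is the one driven by counterfeit states.

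**Lemma B.1** (Splicing). *Let $w<d$ and $t\le n-w$. Let $Y^{t+w}$ be the actual output when the jamming letters are independent, with law $Q'$ before time $t$ and law $Q$ from time $t$ on. Then*

$$\big(\Omega,M^n,S^{t-1},Y'^{\,t-1},\widetilde Y_t^{t+w}\big)\quad\text{and}\quad\big(\Omega,M^n,S^{t-1},Y^{t-1},Y_t^{t+w}\big)$$

*have the same law. This remains true if, at one position $\tau<t$, the law $Q'$ is replaced on both sides by a fixed letter $j$.*

*Proof.* Condition on $(\Omega,M^n,S^{t-1})$. Since $t+w-d\le t-1$, this fixes $X^{t+w}$, while $S_t,\dots,S_{t+w}$ remain i.i.d. with law $Q_S$. The actual outputs are therefore conditionally independent. Their laws are those of $Y'_i$ for $i<t$, and those of $\widetilde Y_i$ for $t\le i\le t+w$. The argument does not depend on which jamming laws are used before time $t$. ∎

### C. Rate Analysis

Put $G_t=(\Omega,M^t,S^{t-d},Y'^{\,t})$, so that $G_0=\Omega$. The sequence $\widetilde Y^n$ is obtained from $X^n$ through a memoryless channel, and $G_n-X^n-\widetilde Y^n$ is a Markov chain. Apply the chain rule and drop nonnegative terms to obtain

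$$
\begin{aligned}
\sum_{t=1}^nI(X_t;\widetilde Y_t)&\ge I(G_n;\widetilde Y^n|G_0)=\sum_{t=1}^nI(M_t,S_{t-d},Y'_t;\widetilde Y^n|G_{t-1})\\
&\ge\sum_{t=1}^{n-w}I(M_t;\widetilde Y^n|G_{t-1})+\sum_{t=d+1}^{n-w}I(S_{t-d};\widetilde Y^n|G_{t-1},M_t).
\end{aligned}\tag{8}
$$

*Message terms.* The packet $M_t$ is independent of $G_{t-1}$. By Lemma B.1, applying $g_t$ to $(Y'^{\,t-1},\widetilde Y_t^{t+w})$ recovers $M_t$ with error probability at most $\epsilon_n$. Since $b_t\le\lceil R\rceil$, Fano's inequality gives, uniformly in $t$,

$$I(M_t;\widetilde Y^n|G_{t-1})\ge b_t-o(1).\tag{9}$$

*State terms.* Put $\tau=t-d$. Given $(\Omega,M^t,S^{\tau-1})$, the inputs $X^{t-1}$ are fixed. The pairs $(S_i,Y'_i)$ with $\tau\le i<t$ are then independent of each other and of $Y'^{\,\tau-1}$. Hence

$$H(S_\tau|G_{t-1},M_t)=H(S_\tau|X_\tau,Y'_\tau).\tag{10}$$

Let $Z$ consist of all components of $(G_{t-1},M_t,\widetilde Y^n)$ except $Y'_\tau$. It determines $X_\tau$. Since there is no feedback, it is conditionally independent of $Y'_\tau$ given $(X_\tau,S_\tau)$. By (10), the state term in (8) equals $I(S_\tau;Z|X_\tau,Y'_\tau)$.

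Let $\psi(Z,y)$ be the output of $h_\tau$ on the spliced sequence $(Y'^{\,t-1},\widetilde Y_t^{t+w})$ with its $\tau$th entry replaced by $y$. By (3) and the last sentence of Lemma B.1, $\psi$ satisfies the hypothesis of Lemma A.3 with $D'=D+\epsilon_n$. Hence there is $P_\tau\in\mathcal A(D+\epsilon_n)$, whose $X$-marginal is the law of $X_\tau$, such that

$$I(S_\tau;\widetilde Y^n|G_{t-1},M_t)\ge\mathsf F(P_\tau,Q').\tag{11}$$

*Conclusion.* Insert (9) and (11) into (8). The last $d+w$ terms on the left of (8) contribute $o(n)$. With $\bar P=\frac1N\sum_{\tau\le N}P_\tau\in\mathcal A(D+\epsilon_n)$, concavity gives

$$R\le\frac1N\sum_{\tau=1}^N[\mathsf I(P_\tau,Q)-\mathsf F(P_\tau,Q')]+o(1)\le\mathsf I(\bar P,Q)-\mathsf F(\bar P,Q')+o(1).$$

Since $Q$ and $Q'$ were arbitrary, Lemma A.2 yields $R\le\Gamma_{\rm sep}(D)$. ∎

### D. Proof of Corollary 1

If $P\in\mathcal A(0)$, then $S=U(Y)$ almost surely, so $\mathsf F(P,Q')=H_{Q'}(S|X,Y)$. Every $P_X$ is a marginal of such a $P$: take $U$ to be the constant map with value $S$. This proves (4).

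Now assume that the time-averaged state error is at most $\epsilon_n$ for every $j^n$, and that $\limsup w/d<1$. Relations (8)–(10) still hold. For $t=\tau+d$, let $e_\tau$ be the least error probability in guessing $S_\tau$ from $(G_{t-1},\widetilde Y^n)$.

Consider the $2d$ shifts of the periodic attack that alternates runs of $d$ independent $Q'$-letters and $d$ independent $Q$-letters. For $d-w$ of these shifts, the interval $[t:t+w]$ lies inside a single $Q$-run $[r:r+d-1]$. For each such shift, the outputs up to time $t+w$ can be simulated from $(G_{t-1},\widetilde Y^n)$ as follows.

- Before time $r-d$, the inputs and states are determined by $G_{t-1}$, so the outputs can be generated afresh.
- On $[r-d:r-1]$, use $Y'$.
- On $[r:t+w]$, use $\widetilde Y$.

We have $t+w-d<r$ and $\tau<r$. Conditioning on $(\Omega,M^n,S^{r-1})$, as in Lemma B.1, shows that the simulated sequence has the correct joint law with $(\Omega,S_\tau)$. So $e_\tau$ is at most the error probability of $h_\tau$ under each of these $d-w$ shifts. Summing over $\tau$ and over the shifts gives

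$$(d-w)\sum_{\tau\le N}e_\tau\le2dN\epsilon_n.$$

By Fano's and Jensen's inequalities, $\sum_\tau H(S_\tau|G_{\tau+d-1},\widetilde Y^n)=o(n)$. By (10), the state terms in (8) therefore sum to at least $\sum_\tau H(S_\tau|X_\tau,Y'_\tau)-o(n)$. The proof ends as in the previous subsection. ∎

## Appendix C. Proof of Theorem 2

Fix $P\in\mathcal A(D)$ and $R>0$ with $(k+1)R<\gamma_{\rm sep}(P)+k\gamma_{\rm joint}(P)$. Put $a=I(U;S|X)$. Then $\gamma_{\rm sep}(P)=a_1+a_3-a$ and $\gamma_{\rm joint}(P)=a_2-a$. We can thus choose $\eta>0$ such that, with $\widetilde R=a+2\eta$,

$$(k+1)(R+\widetilde R+\eta)<a_1+ka_2+a_3-(k+3)\eta.\tag{12}$$

Take $\delta$ from Lemma A.4. We first construct a randomized code. Below, $c$ denotes positive constants that do not depend on $n$ or $j^n$.

### A. Codebook Generation

Set

$$\ell=\Big\lfloor\frac{w-kd}{2k+3}\Big\rfloor,\qquad\Delta=\lceil d/\ell\rceil+1.$$

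Then $\ell/\log n\to\infty$ and $d+\ell\le\Delta\ell\le d+2\ell$. Divide time into blocks of length $\ell$. Blocks whose indices agree modulo $\Delta$ form a *chain*. Chains are coded separately, so we describe one and number its blocks $i=1,2,\dots$.

Let $m_i$ consist of the packets that arrive during the $\ell$ channel uses immediately before block $i$. Let $v_i=(m_i,l_{i-1})$, where $l_0=1$ and $l_i\in[1:\lceil2^{\ell\widetilde R}\rceil]$ is a description index for the states of block $i$. For large $n$, each $v_i$ has at most $2^{\ell(R+\widetilde R+\eta)}$ values.

Independently for each prefix $v^i$, draw a codeword $\mathbf x(v^i)\sim P_X^\ell$. Given it, draw independent descriptions $\mathbf u(l|v^i)\sim P^\ell_{U|X}(\cdot|\mathbf x(v^i))$, one for each $l$. These sequences and the coins used below form $\Omega$.

### B. Encoding and Decoding

*Encoding.* Write $\bar v_i=(\bar m_i,\bar l_{i-1})$ for the true values. In block $i$, the encoder sends $\mathbf x=\mathbf x(\bar v^i)$. Since $\Delta\ell\ge d+\ell$, it knows the states $\mathbf s$ of this block when block $i+1$ begins. Define

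$$\Lambda(\mathbf u)=2^{-\ell(a+\eta)}\prod_{t=1}^\ell\frac{P(u_t|x_t,s_t)}{P(u_t|x_t)}.$$

The encoder scans the descriptions $\mathbf u(l|\bar v^i)$ in order. It accepts a candidate $\mathbf u$ with probability $\Lambda(\mathbf u)$ if $\Lambda(\mathbf u)\le1$, and rejects it otherwise. The index $\bar l_i$ is the first one accepted, or $1$ if there is none.

*Decoding.* At the end of block $i+k$, the decoder takes its earlier decisions as $v^{i-1}$. It looks for the unique $v_i$ that has a continuation $v_{i+1},\dots,v_{i+k}$ such that

- $(\mathbf x(v^b),\mathbf u(l_b|v^b),\mathbf y_b)$ is typical for every $b\in[i-1:i+k-1]$ with $b\ge1$;
- $(\mathbf x(v^{i+k}),\mathbf y_{i+k})$ is typical.

If there is no unique such value, it decides arbitrarily. It outputs $m_i$. On block $i-1$ it outputs $\hat s_t=u_t(y_t)$, where $\mathbf u=\mathbf u(l_{i-1}|v^{i-1})$.

*Latency.* Suppose block $i$ starts at time $\sigma+1$. The packets in $m_i$ and the states of block $i-1$ all reach the encoder after time $\sigma-2\ell$. They are output at time $\sigma+k\Delta\ell+\ell$. The latency is thus at most $k\Delta\ell+3\ell\le kd+(2k+3)\ell\le w$.

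### C. Error Analysis

Fix $j^n$.

*1) The selected description.* The codeword $\mathbf x(\bar v^i)$ has law $P_X^\ell$ and is independent of the states of block $i$. Given $(\mathbf x,\mathbf s)$, let $p$ be the probability of $\{\Lambda\le1\}$ under $P^\ell_{U|XS}(\cdot|\mathbf x,\mathbf s)$.

Each candidate is accepted with probability $p\,2^{-\ell(a+\eta)}$. Hence none is accepted with probability at most $\exp(-p2^{\ell\eta})$. An accepted candidate has the law $P^\ell_{U|XS}(\cdot|\mathbf x,\mathbf s)$ conditioned on $\{\Lambda\le1\}$.

The per-letter log-likelihood ratio is bounded on the support of $P$ and has mean $a$. Hoeffding's inequality therefore gives $\mathbb E[1-p]\le2^{-c\ell}$. It follows that the joint law of the codeword, states, selected description and output of the block is within variational distance $2^{-c\ell}$ of

$$\prod_tP(x_t,s_t,u_t)W(y_t|x_t,s_t,j_t).\tag{13}$$

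*2) The true path.* Under (13), the expected joint type of $(\mathbf x,\mathbf u,\mathbf y)$ is the marginal of $PW_Q$, where $Q$ is the type of the jamming letters in the block. By Hoeffding's inequality, the true path fails any given test with probability at most $2^{-c\ell}$.

*3) Wrong paths.* It suffices to bound the error of a decoder that is given the true prefix $\bar v^{i-1}$. Given this prefix and $\mathbf x(\bar v^{i-1})$, the output $\mathbf y_{i-1}$ is independent of the list $\mathbf u(\cdot|\bar v^{i-1})$. By part 1 of Lemma A.4, the expected number of values $v_i$ that pass the test for $b=i-1$ is at most

$$2^{\ell(R+\widetilde R+\eta)}\,2^{-\ell(a_1-\eta)}.\tag{14}$$

For $i=1$ there is no such test. In that case $l_0$ is fixed and $\widetilde R\ge a_1$, so (14) bounds the number of all values of $v_1$.

Now condition on the sources, the coins, the outputs, and the codebook entries at all prefixes of the true path. The entries at other prefixes were not used by the encoder, so they retain their original independent laws. A value $v_i\ne\bar v_i$ has at most $2^{k\ell(R+\widetilde R+\eta)}$ continuations. By parts 2 and 3 of Lemma A.4, each continuation passes the remaining $k+1$ tests with probability at most

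$$2^{-\ell[k(a_2-\eta)+a_3-\eta]}.$$

Multiplying these bounds with (14) and using (12), some wrong $v_i$ survives with probability at most $2^{-\ell\eta}$.

*4) Total error and distortion.* There are at most $n$ blocks. All decisions are therefore correct except with probability $n2^{-c\ell}=o(1)$. Under (13), $\mathbb E\rho(S_t,U_t(Y_t))\le D$ at every $t$, because $P\in\mathcal A(D)$. The actual distortion is thus at most $D+o(1)$, uniformly in $t$ and $j^n$.

### D. Elimination of Common Randomness

The first $K=\lceil2\log n\rceil$ message bits will serve as a key. They are available by time $\lceil K/R\rceil$. By Lemma A.1, they can be delivered over $V$ with error probability $o(1)$ by some time $L=O(\log n)=o(\ell)$. In particular, they meet their deadlines.

To make room for this header, modify the randomized code in three ways.

1. Remove the key bits from the messages $m_i$.
2. Let the tree decoder replace $Y^L$ by fixed symbols.
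3. Append $S^L$ to the message of the second block in the first chain. For $t\le L$, estimate $S_t$ by a minimizer of $\rho(S_t,\cdot)$. This has expected distortion at most $D$, and it is output together with the other estimates for the first block.

These changes alter one joint type by $o(1)$ and one message length by $o(\ell)$. The error analysis uses only the number of possible messages, so it remains valid. The performance of the modified code does not depend on the first $L$ channel inputs.

Following [5], draw $2^K\ge n^2$ independent realizations of $\Omega$. For each $j^n$, consider the error probability of the whole message stream and the $N$ expected distortions. By Hoeffding's inequality, the sample average of any one of these quantities exceeds its mean by $n^{-1/4}$ with probability at most $e^{-cn^{3/2}}$. There are at most $(n+1)|\mathcal J|^n$ quantities, so some sample satisfies all the bounds at once.

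Fix that sample. Let the key select the realization, and use the first $L$ inputs to send the key. The key is uniform and independent of the other message bits and of the states. The resulting deterministic code satisfies (3). ∎

## Appendix D. Proof of Theorem 3 and Corollary 2

### A. The Bound for Arbitrary Latency

We adapt the converse of [4], using Lemma A.3 to obtain a distortion constraint for every jamming letter. Let the jamming be i.i.d. with law $Q$, and put $Z_t=(\Omega,M^n,S^{t-1},Y^{t-1},Y_{t+1}^n)$. Then

$$
\begin{aligned}
\sum_{t=1}^nI(X_t,S_t;Y_t)&\ge I(M^n;Y^n|\Omega)+\sum_{t=1}^nI(S_t;Y^n|\Omega,M^n,S^{t-1})\\
&\ge nR-o(n)+\sum_{t=1}^n\big[I(S_t;Y_t|X_t)+I(S_t;Z_t|X_t,Y_t)\big].
\end{aligned}
$$

The first line uses memorylessness and the chain rule. The second uses Fano's inequality for each packet, and the fact that $(\Omega,M^n,S^{t-1})$ determines $X_t$ and is independent of $S_t$.

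Changing the jamming letter at time $t$ affects only $Y_t$. Hence, for $t\le N$, Lemma A.3 gives $P_t\in\mathcal A(D+\epsilon_n)$ with $I(S_t;Z_t|X_t,Y_t)\ge\mathsf F(P_t,Q)$. Let $\bar P$ be the average of these laws. Cancelling $\sum_tI(S_t;Y_t|X_t)$ and using concavity gives

$$R\le\mathsf I(\bar P,Q)-\mathsf F(\bar P,Q)+o(1).$$

Lemma A.2 yields $R\le\Gamma_{\rm joint}(D)$.

### B. The Bound (5)

Fix $r\in[d+1:N+1]$. Let the jammer use independent letters with law $Q'$ before time $r$ and law $Q$ from time $r$ on. Put

$$G=(\Omega,M^{r-1},S^{r-d-1},Y^{r-1}),\qquad E=(M_r^{r+d-1},S_{r-d}^{r-1}).$$

Every component of $E$ is due by time $r+d+w-1$. For $t\ge r$, the state $S_t$ is independent of $(G,E,Y^{t-1},X_t)$. Hence $(G,E,Y^{t-1})-X_t-Y_t$ is a Markov chain, and

$$I(E;Y_r^{r+d+w-1}|G)\le\sum_{t=r}^{r+d+w-1}I_Q(X_t;Y_t).$$

Expand the left side by the chain rule, taking the packets first and then the states in order. Each packet contributes at least $b_t-o(1)$. Since $G$ determines $X^{r-1}$, the argument for (10) gives

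$$H(S_\tau|G,M_r^{r+d-1},S_{r-d}^{\tau-1})=H(S_\tau|X_\tau,Y_\tau),\qquad r-d\le\tau<r.$$

Apply Lemma A.3, with $Z$ consisting of these conditioning variables and $Y_r^{r+d+w-1}$, but omitting $Y_\tau$. We obtain laws $P_{r,\tau}\in\mathcal A(D+\epsilon_n)$ such that

$$\sum_{t=r}^{r+d-1}(b_t-o(1))+\sum_{\tau=r-d}^{r-1}\mathsf F(P_{r,\tau},Q')\le\sum_{t=r}^{r+d+w-1}I_Q(X_t;Y_t).$$

Sum over $r$ and divide by $nd$. Each time index occurs at most $d+w$ times on the right. In each sum on the left it occurs at most $d$ times, and all but $o(n)$ indices occur exactly $d$ times.

The law of $X_t$ does not depend on the jamming. So the average $\bar P$ of the laws $P_{r,\tau}$ has $X$-marginal $\frac1n\sum_tP_{X_t}+o(1)$. Concavity and continuity give

$$R\le(1+\kappa)\,\mathsf I(\bar P,Q)-\mathsf F(\bar P,Q')+o(1),$$

and Lemma A.2 yields (5). ∎

### C. Proof of Corollary 2

For part 1, we have $\gamma_{\rm joint}(P)\ge\gamma_{\rm sep}(P)$. By compactness, equality holds exactly when one $Q$ both minimizes $\mathsf I(P,\cdot)$ and maximizes $\mathsf F(P,\cdot)$. So $g>0$. Apply Theorem 1, and Theorem 2 with $k=1$.

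For part 2, if $w/d\to\infty$, then Theorem 2 applies to every fixed $k$. Let $k\to\infty$ and use Theorem 3.

For part 3, the lower bound is Theorem 2 with $k=0$. For the upper bound we may assume $\Gamma_{\rm joint}(D)>0$. Let $P$ attain $\Gamma_{\rm joint}(D)$, and put $\alpha=\max_Q\mathsf F(P,Q)\le H(S)$. Then

$$\Gamma_{\rm joint}(D)\le\min_Q\mathsf I(P,Q)=\gamma_{\rm sep}(P)+\alpha\le\Gamma_{\rm sep}(D)+\alpha.$$

Evaluating $\mathsf I-\mathsf F$ at a maximizer of $\mathsf F$ also gives $\Gamma_{\rm joint}(D)\le\log|\mathcal X|-\alpha$. By Theorem 3, the difference in (6) is at most $\min\{\alpha,\log|\mathcal X|-\alpha\}$, which proves the claim. ∎
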